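\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{booktabs}
\usepackage{dsfont}

\DeclareMathOperator{\E}{\mathsf{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stabilisation via Integrated Sensing and Communication:\\ A Data-Rate Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which unstable linear sources can be stabilised by an integrated sensing and communication (ISAC) base station that must learn the state of a source through the same signal that it uses to inform the source. Each transmitted symbol produces a number of sensed bits and a downlink output according to a finite memoryless law, and the output is fed back. We introduce a loop capacity $C(t)$, which is a single-letter min-max of the Gallager function of the downlink tilted by the sensing yield. For packet-erasure systems with any finite set of sensing, communication, and joint modes, we prove the following. The $\eta$th moment of the state can be kept bounded if the $d$-dimensional expansion rate of the source is below $C(\eta/d)$ for every real $d$ between one and the number of unstable eigenvalues. No causal policy keeps it bounded if this rate is above $C(\eta/d)$ for some such $d$. For a general noisy downlink, the converse is unchanged, and achievability holds given a sufficiently unambiguous pair of symbols or an error-free control channel of arbitrarily small rate. We also find the limit for policies that select modes from link outcomes alone, such as age-of-information policies, and prove that it is strictly smaller in every system that either senses or communicates with finite resolution.
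\end{abstract}

\begin{IEEEkeywords}
Age of information, anytime capacity, data-rate theorem, integrated sensing and communication, remote navigation.
\end{IEEEkeywords}

\section{Introduction}
Integrated sensing and communication (ISAC) allows a base station to observe a vehicle and to send data to it with one signal. In remote navigation, the data that the vehicle needs are the observations themselves. Soleymani, Assaad, and Baras~\cite{sab-fresh} isolated this feature in a model where sensing and communication are successive, unreliable stages of one update and compete for every time slot. They measured performance by the age of information (AoI) and characterised the optimal choice between the two operations by a switching curve. They left source dynamics, control criteria, and the design of the transmitted signal for future work.

Once these three elements are present, the first question is whether the loop can be closed at all. The question cannot be answered one link at a time. A symbol that is good for sensing may carry little data, and a run of failures on either link takes time away from the other. Moreover, the decision to sense can itself convey information when it depends on what has been sensed. We answer the question, apart from a boundary case, by a single-letter formula that accounts for all three effects.

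\subsection{Related Work}
Three lines of research are relevant to our problem.

\subsubsection{Timely Sensing and Communication}
Zanni~\emph{et al.}~\cite{zanni} added a joint mode and multiple sources to the model of~\cite{sab-fresh}. Soleymani~\emph{et al.}~\cite{sab-control} studied a Gauss--Markov source under a finite-horizon quadratic cost. In these three works, quantisation is neglected and the mode is selected from past link outcomes. Scheduling from measured values, as in the theory of the value of information~\cite{voi}, is therefore excluded. In contrast, we treat finite resolution and all causal policies, and we quantify the loss caused by this exclusion.

\subsubsection{Integrated Sensing and Communication}
Information-theoretic studies of ISAC describe the tradeoff between the rate of an independent message and the accuracy of sensing~\cite{ahmadipour}, including the tension between random and deterministic signalling~\cite{xiong}. For closed loops, Li~\emph{et al.}~\cite{li} studied the sensing information needed to control an unstable system, and Ge~\emph{et al.}~\cite{ge} designed beamformers under a Lyapunov constraint that guarantees mean-square boundedness. We seek matching necessary and sufficient conditions when the sensed information is the message.

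\subsubsection{Control under Communication Constraints}
Nair and Evans~\cite{nair} found the data rate needed for mean-square stabilisation over a noiseless link, and Minero~\emph{et al.}~\cite{minero} studied links with random rates. Sahai and Mitter~\cite{sahai-mitter} related moment stabilisation to anytime capacity. Sahai~\cite{sahai} expressed the fixed-delay reliability with feedback through the Gallager function for erasure channels and for symmetric channels aided by a low-rate error-free link. This is the closest precursor of our formula, and concerns one link with a fully informed encoder. Stabilisation has also been studied over erasure networks with real-valued packets~\cite{gupta}, over Gaussian relay networks~\cite{zaidi}, and with timing information~\cite{khojasteh}. Our base station resembles the relay of a degraded relay channel~\cite{cover}, and it is known that a half-duplex relay can convey data through its schedule~\cite{kramer}. Those relay results concern Shannon capacity, which does not determine moment stability.

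\subsection{Contributions and Outline}
Our main result, Theorem~\ref{thm:main}, is a data-rate theorem for the ISAC loop with output feedback. It covers vector sources, unbounded noise, every moment order, and all causal policies. Its necessary and sufficient conditions differ only in the strictness of an inequality for every packet-erasure system, and for noisy downlinks under the assumptions stated there. Theorem~\ref{thm:outcome} gives the corresponding limit for outcome-based mode selection in packet-erasure systems. Corollary~\ref{cor:two} shows that, in every finite-resolution version of the model of~\cite{sab-fresh}, some stabilisable sources are stabilised by no outcome-based policy.

The proofs build on the quantisation method of Nair and Evans~\cite{nair}, the list-reduction feedback code of Ahlswede~\cite{ahlswede} (see also~\cite{ooi}), and Sahai's use of a few reliable control bits~\cite{sahai}. Our scheduling rule is in the spirit of approachability~\cite{blackwell}, exponential weighting~\cite{herbster}, and drift methods for queue overflow~\cite{venkat}. The new step is to let two information deficits, one at the base station and one at the source, choose the composition of each codeword, and to show that this rule meets a converse valid for all policies. Section~\ref{sec:problem} states the problem, Section~\ref{sec:results} contains the results and proofs, Section~\ref{sec:numerical} evaluates examples, and Section~\ref{sec:conclusion} concludes.

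\section{Problem Statement}\label{sec:problem}
The system consists of a base station and a remote source that has an actuator but no sensor. Logarithms are to base two, $|\cdot|$ is the Euclidean norm, and $Y^{k}:=(Y_0,\dots,Y_k)$. Superscripts on matrices always denote powers.

\subsection{System Model}
The state $Z_k\in\mathbb R^n$ of the source obeys
\begin{align}
Z_{k+1}=AZ_k+BU_k+W_k ,
\end{align}
where $U_k$ is the control input and $(A,B)$ is stabilisable. Fix a moment order $\eta>0$. We assume that $Z_0$ has finite differential entropy and is independent of the noise process, and that $\E|Z_0|^q+\sup_k\E|W_k|^q<\infty$ for some $q>\eta$. We write $\xi:=(Z_0,W_0,W_1,\dots)$.

At time $k$, the base station selects a symbol $X_k$ from a finite set $\mathcal X$ and a measurable quantiser $\phi_k:\mathbb R^n\to\{0,1\}^{\bar r}$. The symbol produces an output $Y_k$ in a finite set $\mathcal Y$ and a \emph{sensing yield} $R_k\in\{0,\dots,\bar r\}$, with
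\begin{align}
\Pr(Y_k=y,\,R_k=r\mid \xi,X^k,Y^{k-1},R^{k-1})=P(y,r\mid X_k). \label{eq:channel}
\end{align}
The source observes only $Y_k$. The base station observes $R_k$ and the string $O_k$ formed by the first $R_k$ bits of $\phi_k(Z_k)$. It also learns $Y_k$ by feedback. The law $P$ is arbitrary, so sensing and communication failures may be correlated.

A \emph{packet system} has a finite set of modes. A symbol consists of a mode $u$ and a packet of $r_u$ bits. The \emph{outcome} $(\omega_k,R_k)$, with $\omega_k\in\{0,1\}$, has a law that depends only on the mode. The output is $Y_k=X_k$ if $\omega_k=1$ and $Y_k=\varnothing$ otherwise, and modes with $r_u=0$ always have $\omega_k=0$. Feedback is then an ordinary acknowledgement.

A \emph{two-mode system} is the finite-resolution version of the model of~\cite{sab-fresh}. Its sensing mode yields $r_s\ge1$ bits with probability $\lambda_s\in(0,1]$ and none otherwise, and sends no packet. Its communication mode delivers a packet of $r_c\ge1$ bits with probability $\lambda_c\in(0,1]$, and senses nothing. The source cannot distinguish a sensing slot from a lost packet.

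Finally, let $\mathcal Y_x$ be the set of outputs that have positive probability under $x$. The \emph{ambiguity} of the downlink is
\begin{align}
\varepsilon:=\min_{x_0,x_1\in\mathcal X}\ \max_{b\in\{0,1\}}\ \Pr\big(Y_k\in\mathcal Y_{x_0}\cap\mathcal Y_{x_1}\mid X_k=x_b\big). \label{eq:ambiguity}
\end{align}

\subsection{Stability Metric}
A policy \emph{stabilises} the source if $\sup_k\E|Z_k|^\eta<\infty$. Let $2^{h_1}\ge\dots\ge2^{h_m}\ge1$ be the moduli of the eigenvalues of $A$ on or outside the unit circle, with multiplicity, and assume $m\ge1$. The \emph{$d$-dimensional expansion rate} is $\Lambda(d):=h_1+\dots+h_d$ for $d=0,\dots,m$, extended to real $d\in[0,m]$ by linear interpolation.

We use real coordinates in which $A$ is block diagonal, with one block for each distinct modulus $2^{h_i}$, in decreasing order, followed by a stable block. The coordinates of an unstable block form a \emph{group} $G$, with matrix $A_G$ and common exponent $h_G$.

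\subsection{Decision-Making Problem}
A \emph{policy} consists of measurable maps that determine $(X_k,\phi_k)$ from $(Y^{k-1},R^{k-1},O^{k-1})$, and $U_k$ from $Y^{k-1}$. In a packet system, a policy is \emph{outcome-based} if the mode at time $k$ is a function of $(\omega^{k-1},R^{k-1})$. Its quantisers, packets, and controls remain unrestricted. Mode selection from ages or from estimation covariances, as in~\cite{sab-fresh,zanni,sab-control}, is outcome-based. We would like to know when a stabilising policy exists in each of the two classes.

\section{Main Results}\label{sec:results}
We first define the quantity that governs the loop. Let $p$ be a distribution on $\mathcal X$, and let $V(y,r\mid x)$ range over the channels that vanish wherever $P$ does. Under the joint law $pV$, let $I(p,V)$ be the mutual information between the symbol and the output $y$, and let $\bar R(p,V)$ be the mean yield. Let $D(V\|P\mid p)$ be the conditional relative entropy. For $\theta=(\theta_s,\theta_c)\ge0$, define
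\begin{align}
F(p,\theta)&:=\min_V\big\{D(V\|P\mid p)+\theta_s\bar R(p,V)+\theta_cI(p,V)\big\}, \label{eq:F}\\
\Psi(\theta)&:=\max_pF(p,\theta).
\end{align}
The \emph{loop capacity of order} $t>0$ is
\begin{align}
C(t):=\frac1t\ \min_{\theta\ge0:\ \theta_s+\theta_c=t}\Psi(\theta). \label{eq:C}
\end{align}
The objective in \eqref{eq:F} is jointly continuous and all optimisations are over compact sets, so $F$, $\Psi$, and $C$ are continuous.

The first lemma identifies $\Psi$ as a Gallager function. It adapts a standard identity~\cite{csiszar} to a kernel whose rows need not sum to one.

\begin{lemma}\label{lem:gallager}
Let $P_{\theta_s}(y\mid x):=\sum_r2^{-\theta_sr}P(y,r\mid x)$. Then
\begin{align}
2^{-\Psi(\theta)}=\min_p\sum_y\Big(\sum_xp(x)\,P_{\theta_s}(y\mid x)^{\frac1{1+\theta_c}}\Big)^{1+\theta_c}. \label{eq:gallager}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use the fact that the minimum of $\sum_jv_j\log(v_j/a_j)$ over distributions $v$ is $-\log\sum_ja_j$. Minimising over the law of $r$ given $(x,y)$ reduces the objective in \eqref{eq:F} to
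\[
\sum_{x,y}p(x)V(y\mid x)\log\frac{V(y\mid x)}{P_{\theta_s}(y\mid x)}+\theta_cI(p,V).
\]
If $\theta_c=0$, both sides of \eqref{eq:gallager} therefore equal $\min_x\sum_yP_{\theta_s}(y\mid x)$.

If $\theta_c>0$, write $I(p,V)=\inf_Q\sum_{x,y}p(x)V(y\mid x)\log\big(V(y\mid x)/Q(y)\big)$, where $Q$ ranges over strictly positive distributions on $\mathcal Y$. Minimising over $V$ gives
\[
F(p,\theta)=\inf_Q\Big\{-(1+\theta_c)\sum_xp(x)\log f_x(Q)\Big\},\qquad f_x(Q):=\sum_yP_{\theta_s}(y\mid x)^{\frac1{1+\theta_c}}Q(y)^{\frac{\theta_c}{1+\theta_c}}.
\]
Each $f_x$ is positive and concave. Two applications of the minimax theorem for convex-concave functions yield
\[
2^{-\Psi(\theta)/(1+\theta_c)}=\sup_Q\min_xf_x(Q)=\min_p\sup_Q\sum_xp(x)f_x(Q).
\]
H\"older's inequality evaluates the last supremum and gives \eqref{eq:gallager}.
\end{IEEEproof}

We next prove the converse by a change of measure of the sphere-packing kind. The modified channel responds to the source's belief about the next symbol, which allows the argument to cover signalling through the choice of mode.

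\begin{lemma}\label{lem:converse}
If some policy stabilises the source, then $\Lambda(d)\le C(\eta/d)$ for all $d\in[1,m]$.
\end{lemma}

\begin{IEEEproof}
Fix the policy, $d$, and a horizon $T$. Put $t:=\eta/d$, and let $\theta$ attain the minimum in \eqref{eq:C}.

\noindent\textit{Step 1: Change of measure.} We define a law $\mathbb Q$ for the first $T$ slots, keeping the policy and the law of $\xi$. Given the law up to slot $k-1$, let $p_k$ be the conditional distribution of $X_k$ given $Y^{k-1}$ under $\mathbb Q$. Let $V_k$ attain $F(p_k,\theta)$, and use $V_k$ in place of $P$ in \eqref{eq:channel}. Both $p_k$ and $V_k$ are functions of the finite-valued variable $Y^{k-1}$. In the rest of the proof, all information quantities are computed under $\mathbb Q$.

By the chain rule, the relative entropy of $\mathbb Q$ with respect to the true law is
\[
D_T=\sum_{k<T}\E_{\mathbb Q}D(V_k\|P\mid p_k)\le c_PT,
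\]
where $2^{-c_P}$ is the smallest positive entry of $P$. Let $I_T:=I(\xi;Y^{T-1})$. Given $(Y^{k-1},X_k)$, the output $Y_k$ is independent of $\xi$. Hence,
\begin{align}
I_T\le\sum_{k<T}I(X_k;Y_k\mid Y^{k-1})=\sum_{k<T}\E_{\mathbb Q}I(p_k,V_k). \label{eq:cut-c}
\end{align}
Given the past observations of the base station, $(Y_k,R_k)$ is independent of $\xi$. Moreover, the entropy of $O_k$ given $R_k$ is at most $\E_{\mathbb Q}R_k$. Hence,
\begin{align}
I_T\le I(\xi;Y^{T-1},R^{T-1},O^{T-1})\le\sum_{k<T}\E_{\mathbb Q}\bar R(p_k,V_k). \label{eq:cut-s}
\end{align}
Weighting \eqref{eq:cut-c} by $\theta_c$ and \eqref{eq:cut-s} by $\theta_s$, we obtain
\begin{align}
D_T+tI_T\le\sum_{k<T}\E_{\mathbb Q}F(p_k,\theta)\le T\,t\,C(t). \label{eq:budget}
\end{align}

\noindent\textit{Step 2: Expansion of the state.} Let $\ell_T:=\E_{\mathbb Q}\log(1+|Z_T|)$. The variational inequality $\E_{\mathbb Q}f\le D_T+\log\E2^f$ and stability give
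\begin{align}
\eta\ell_T\le D_T+c, \label{eq:dv}
\end{align}
with $c$ independent of $T$. Let $j$ be the last index of a group, and let $Z_k^{(j)}$ consist of the first $j$ coordinates of $Z_k$. Given $Y^{T-1}$ and the noise, $Z_T^{(j)}$ is an affine function of $Z_0^{(j)}$ whose determinant has modulus $2^{T\Lambda(j)}$. As $Z_0$ is independent of the noise, the differential entropy $\mathsf h$ satisfies
\[
\mathsf h(Z_T^{(j)})\ge T\Lambda(j)+\mathsf h(Z_0^{(j)}\mid Y^{T-1},W^{T-1})\ge T\Lambda(j)+\mathsf h(Z_0^{(j)})-I_T .
\]
Here $\mathsf h(Z_0^{(j)})$ is finite, because $Z_0$ has finite entropy and a finite $q$th moment. For any $\gamma>0$, comparison with the density proportional to $(1+|z|)^{-j-\gamma}$ on $\mathbb R^j$ bounds $\mathsf h(Z_T^{(j)})$ by $(j+\gamma)\ell_T$ plus a constant. Therefore, for some $c_\gamma\ge0$ independent of $T$,
\begin{align}
T\Lambda(j)\le(j+\gamma)\ell_T+I_T+c_\gamma . \label{eq:volume}
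\end{align}
This also holds for $j=0$. Both sides are affine in $j$ between consecutive indices of this kind, so \eqref{eq:volume} holds with $j$ replaced by $d$.

\noindent\textit{Step 3: Comparison.} Multiplying by $t$ and using $td=\eta$, \eqref{eq:dv}, and \eqref{eq:budget}, we find that
\[
Tt\Lambda(d)\le TtC(t)+t\gamma(c_PT+c)/\eta+c+tc_\gamma .
\]
Divide by $Tt$, let $T\to\infty$, and then let $\gamma\to0$.
\end{IEEEproof}

For achievability, we first separate the transport of bits from their meaning. Suppose that there are $m$ bit streams. In each slot, the base station may request the next $\bar r$ bits of one stream, and it obtains the first $R_k$ of them. The values of the bits may depend arbitrarily on $\xi$ and the past. An \emph{epoch} is a protocol that ends after a random number $T\ge1$ of slots, at which time the source knows the first $N_i$ bits obtained from stream $i$. Both parties must know when the epoch ends and the values of $N_i$.

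\begin{lemma}\label{lem:delivery}
Suppose that $\Lambda(d)<C(\eta/d)$ for all $d\in[1,m]$, and that $\varepsilon2^{\eta h_1}<1$. Then there is $\delta>0$ with the following property, where $\bar h_i:=h_i+2\delta$ and $\sigma:=\eta\bar h_1+2q\delta$. For every $\gamma>0$, there are an epoch and a finite constant $c_\gamma$ such that, conditionally on $\xi$ and on everything before the epoch,
\begin{align}
\E\,2^{\eta(\bar h_iT-N_i)}\le\gamma\quad(1\le i\le m),\qquad \E\,2^{\sigma T}\le c_\gamma . \label{eq:epoch}
\end{align}
\end{lemma}

\begin{IEEEproof}
By continuity, $\chi:=\min_{d\in[1,m]}(\eta/d)\big(C(\eta/d)-\Lambda(d)\big)>0$. Choose $\delta$ so that $2\eta\delta\le\chi/2$ and $\varepsilon2^\sigma<1$. All expectations below are conditional on $\xi$ and the past.

\noindent\textit{Step 1: Reliable bits.} Let $x_0,x_1$ attain \eqref{eq:ambiguity}. To send a \emph{reliable bit} $b$, the base station repeats $x_b$ until the output falls outside $\mathcal Y_{x_0}\cap\mathcal Y_{x_1}$. The source then knows $b$ with certainty, and both parties know that the transmission has ended. No stream is read during these slots. The duration $T'$ satisfies $\Pr(T'>j)\le\varepsilon^j$, so
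\begin{align}
\E\,2^{\sigma T'}\le c_0:=2^\sigma/(1-\varepsilon2^\sigma). \label{eq:reliable}
\end{align}

\noindent\textit{Step 2: Frames.} Fix a length $\tau$. We use the following facts about types~\cite[Ch.~2]{ck}, where $H$ is Shannon entropy. There are polynomially many joint types. The class of sequences of type $p$ has at least $(\tau+1)^{-|\mathcal X|}2^{\tau H(p)}$ elements. An input of type $p$ produces conditional type $V$ with probability at most $2^{-\tau D(V\|P\mid p)}$. At most $2^{\tau(H(p)-I(p,V))}$ inputs have the resulting joint type with a given output sequence.

Let $n_p$ be the integer part of the logarithm of the size of the class of type $p$, so that $n_p\le\bar n:=\lceil\tau\log|\mathcal X|\rceil$. Fix an injection from $\{0,1\}^{n_p}$ into this class. In a \emph{frame} of type $p$, the base station transmits the image of an $n_p$-bit word. It then sends a \emph{report} of $O(\log\tau)$ reliable bits, which specifies the conditional type $\hat V$ of the outputs and yields.

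The source can now list the inputs compatible with the report and its outputs. The position of the true input in this list is a string of $\lceil\tau(H(p)-I(p,\hat V))\rceil$ bits, which we call the \emph{residual}. The base station knows the residual by feedback, and the source can recover the word from the residual. Let $\tilde N$ be the positive part of $n_p$ minus the length of the residual, and let $\tilde R$ be the total yield of the frame. Then
\[
\tilde N\ge\tau I(p,\hat V)-O(\log\tau),\qquad \tilde R=\tau\bar R(p,\hat V).
\]
Summing over $\hat V$ gives $\E2^{-\theta_s\tilde R-\theta_c\tilde N}\le2^{-\tau F(p,\theta)+O(\log\tau)}$ for every word. Given $\theta$, choose the type $p$ that maximises $F(p,\theta)$. By uniform continuity of $F$,
\begin{align}
\E\,2^{-\theta_s\tilde R-\theta_c\tilde N}\le2^{-\tau\Psi(\theta)+o(\tau)}, \label{eq:frame}
\end{align}
uniformly over $\theta_s+\theta_c\le\eta$.

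\noindent\textit{Step 3: Buffers.} The base station keeps one buffer per stream, initially empty. Each frame senses a stream $i_s$ and serves a stream $i_c$. If buffer $i_c$ holds at least $n_p$ bits, its first $n_p$ bits form the word, and they are replaced by the residual whenever $\tilde N>0$. If it holds fewer, a fixed dummy word is sent and nothing is removed. After the frame, the $\tilde R$ sensed bits are appended to buffer $i_s$.

Each buffer always consists of a prefix of at most $\bar n$ bits followed by the sensed bits that have never been replaced, and from this prefix the source can recover all earlier bits of the stream. Indeed, after a replacement, the new prefix is the residual followed by any unused part of the old prefix. Its length is at most the larger of $n_p$ and the old length. It determines the word, and hence the old prefix and the sensed bits that were just replaced. The claim follows by induction.

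The epoch consists of $J$ frames with their reports, followed by the transmission of all prefixes as reliable bits. If $S_i$ bits of stream $i$ have been sensed and buffer $i$ has length $b_i$ after the last frame, then $N_i\ge S_i-b_i$.

\noindent\textit{Step 4: Scheduling rule.} After $k$ slots of the epoch, with the current values of $S_i$ and $b_i$, define the deficits at the base station and at the source by
\[
\alpha_i:=\bar h_ik-S_i,\qquad \beta_i:=\alpha_i+b_i .
\]
For constants $\rho\in(0,1]$ and $K\ge1$, put
\[
\Omega:=\sum_i\big(K2^{\rho\alpha_i}+2^{\rho\beta_i}\big),\qquad \Phi:=\frac\eta\rho\log\Omega,\qquad w_i^s:=\frac{K2^{\rho\alpha_i}}\Omega,\qquad w_i^c:=\frac{2^{\rho\beta_i}}\Omega .
\]
Note that $\Phi\ge\eta\beta_i$ for every $i$. At the start of a frame, let $i_s$ maximise $w_i^s$ and let $i_c$ maximise $w_i^c$. Set $\theta:=\eta(w^s_{i_s},w^c_{i_c})$, and use the type chosen in Step~2. Ties are broken by a fixed rule. These choices, and all buffer and prefix lengths, depend only on earlier reports and elapsed times, so the source knows them.

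The $2m$ weights sum to one. Thus $t:=\theta_s+\theta_c\in[\eta/m,\eta]$ and $d:=\eta/t\in[1,m]$. The numbers $\mu_i:=\eta(w_i^s+w_i^c)$ lie in $[0,t]$ and sum to $td$. As the $h_i$ are nonincreasing, $\sum_i\mu_ih_i\le t\Lambda(d)$. Since $\Psi(\theta)\ge tC(t)\ge t\Lambda(d)+\chi$, we obtain
\begin{align}
\sum_i\mu_i\bar h_i\le\Psi(\theta)-\chi/2 . \label{eq:margin}
\end{align}

\noindent\textit{Step 5: Drift.} Let primes denote values after the $\tau$ slots of a frame and the buffer update. By Step~3,
\[
\alpha_i'=\alpha_i+\bar h_i\tau-\tilde R\,\mathds 1\{i=i_s\},\qquad
\beta_i'\le\bar h_i\tau+\max\big\{\beta_i-\tilde N\,\mathds 1\{i=i_c\},\ \alpha_i+\bar n\big\},
\]
where the second entry of the maximum covers the dummy word. Consequently,
\[
\frac{\Omega'}\Omega\le\sum_i\Big(w_i^s\,2^{\rho(\bar h_i\tau-\tilde R\mathds 1\{i=i_s\})}+w_i^c\,2^{\rho(\bar h_i\tau-\tilde N\mathds 1\{i=i_c\})}\Big)+\frac{2^{\bar n+\bar h_1\tau}}K .
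\]
We have $\tilde R\le\tau\bar r$ and $\tilde N\le\bar n$. Expanding the exponentials to first order in $\rho$ and using $\log v\le(v-1)/\ln2$ gives
\begin{align}
\Phi'-\Phi\le\tau\sum_i\mu_i\bar h_i-\theta_s\tilde R-\theta_c\tilde N+c_\tau\Big(\rho+\frac1{\rho K}\Big), \label{eq:drift}
\end{align}
with $c_\tau$ independent of $\rho$, $K$, and the deficits. For each $\tau$, choose $\rho$ and then $K$ so that the last term is at most one.

During a slot spent on a reliable bit, every deficit grows by at most $\bar h_1$, so $\Phi$ grows by at most $\eta\bar h_1\le\sigma$. By \eqref{eq:reliable}--\eqref{eq:drift}, a frame and its report multiply the conditional expectation of $2^\Phi$ by at most
\[
2^{1-\tau\chi/2+o(\tau)}\,c_0^{O(\log\tau)} .
\]
Fix $\tau$ so large that this is at most $1/2$. The final transmission of the prefixes, during which we keep $S_i$ and $b_i$ fixed, contributes a factor of at most $c_0^{m\bar n}$. At the end of the epoch, $\eta(\bar h_iT-N_i)\le\eta\beta_i\le\Phi$. Hence,
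\[
\E\,2^{\eta(\bar h_iT-N_i)}\le\big(m(K+1)\big)^{\eta/\rho}\,c_0^{m\bar n}\,2^{-J},
\]
which is at most $\gamma$ for large $J$. The epoch contains $J\tau$ frame slots and a bounded number of reliable bits, so \eqref{eq:reliable} gives the second bound in \eqref{eq:epoch}.
\end{IEEEproof}

The streams will be generated by the following quantiser, which is a variant of the one in~\cite{nair}.

\begin{lemma}\label{lem:quantiser}
There are partitions of $\mathbb R$ into $2^N$ intervals, $N\ge0$, each obtained from the preceding one by splitting every cell in two, with the following property. Every cell of level $N$ has a representative $\hat z$ and a scale $\kappa>0$ such that, for all $z$ in its closure,
\begin{align}
\kappa^\eta+|z-\hat z|^q\kappa^{\eta-q}\le c\,2^{-\eta N}(1+|z|)^q, \label{eq:quantiser}
\end{align}
where $c$ depends only on $\eta$ and $q$.
\end{lemma}

\begin{IEEEproof}
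Let $\nu:=\eta/(q-\eta)$ and $f(v):=\operatorname{sign}(v)\big((1-|v|)^{-\nu}-1\big)$. The cells of level $N$ are the images under $f$ of $2^N$ equal subintervals of $(-1,1)$.

For an unbounded cell, take $\hat z=0$ and $\kappa=2^{\nu(N-1)}$. Then $\kappa\le1+|z|$, so the left side of \eqref{eq:quantiser} is at most $2(1+|z|)^q\kappa^{\eta-q}=2(1+|z|)^q2^{-\eta(N-1)}$.

For a bounded cell, let $\hat z$ be its midpoint and $\kappa$ its length. The left side is at most $2\kappa^\eta$. On the corresponding subinterval, $1-|v|$ varies by a factor of at most two. As $f'(v)=\nu(1+|f(v)|)^{q/\eta}$, the mean value theorem gives $\kappa\le\nu2^{\nu+2}2^{-N}(1+|z|)^{q/\eta}$.
\end{IEEEproof}

We now combine these lemmas to obtain the data-rate theorem.

\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:problem} and the condition
\begin{align}
\Lambda(d)<C(\eta/d)\qquad\text{for all real }d\in[1,m]. \label{eq:main}
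\end{align}
\begin{enumerate}
\item For every law $P$, no policy stabilises the source if $\Lambda(d)>C(\eta/d)$ for some $d\in[1,m]$.
\item In every packet system, \eqref{eq:main} implies that a stabilising policy exists. The same holds for every law $P$ with $\varepsilon2^{\eta h_1}<1$.
\item Let $P$ be arbitrary, and suppose that the base station can also send one error-free bit to the source every $K_0$ slots. Then \eqref{eq:main} is sufficient for every finite $K_0$, and the condition $\Lambda(d)\le C(\eta/d)+1/K_0$ for all $d\in[1,m]$ is necessary.
\end{enumerate}
In the stabilising policies, each $\phi_k$ is an interval quantiser of one linear functional of the current state.
\end{theorem}

\begin{IEEEproof}
Part~1 is Lemma~\ref{lem:converse}. In Steps~1--4, we assume \eqref{eq:main} and $\varepsilon2^{\eta h_1}<1$, and we run the epochs of Lemma~\ref{lem:delivery} consecutively. The parameter $\gamma$ is chosen in Step~4. Constants denoted by $c$ or $c_1$ do not depend on $\gamma$.

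\noindent\textit{Step 1: Reduction to estimation.} Choose $\Gamma$ so that $A+B\Gamma$ is stable. The source keeps an estimate $\hat Z_k$, with $\hat Z_0=0$, applies $U_k=\Gamma\hat Z_k$, and updates $\hat Z_{k+1}=A\hat Z_k+BU_k$. It adds a correction to the unstable coordinates at the end of each epoch. The base station knows $\hat Z_k$ by feedback. With $E_k:=Z_k-\hat Z_k$, we have
\[
Z_{k+1}=(A+B\Gamma)Z_k-B\Gamma E_k+W_k ,
\]
so it suffices to bound $\E|E_k|^\eta$. Apart from corrections, $E_{k+1}=AE_k+W_k$. The stable coordinates of $E_k$ have bounded $\eta$th moment, and we omit them from now on. For all $j\ge0$, we then have $\|A_G^j\|\le c2^{(h_G+\delta)j}$ and $\|A^{-j}\|\le c2^{\delta j}$.

\noindent\textit{Step 2: Sensing a moving state.} Each group has a scale $L_G\ge1$, known to both parties and initially equal to one. Write $L_i:=L_G$ for $i\in G$. Consider an epoch that starts at time $s$ and lasts $T$ slots. For $s\le k\le s+T$, with the error at time $s+T$ taken before the correction, define
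\[
\zeta_{k,i}:=(A^{s-k}E_k)_i/L_i .
\]
Let $\bar W_s:=\sum_{j\ge0}2^{-\delta j}|W_{s+j}|$, and note that $\sup_s\E\bar W_s^q<\infty$. Since $A^{s-k}E_k=E_s+\sum_{j=0}^{k-s-1}A^{-j-1}W_{s+j}$,
\begin{align}
L_i|\zeta_{k,i}-\zeta_{s,i}|\le\Delta:=c\,2^{2\delta T}\bar W_s . \label{eq:perturb}
\end{align}
The bits already obtained from stream $i$ specify a cell in Lemma~\ref{lem:quantiser}. The next bit, if requested at time $k$, indicates on which side of that cell's splitting point $\zeta_{k,i}$ lies. Applying this rule $\bar r$ times defines $\phi_k$.

At the end of the epoch, the source knows a cell of level $N_i$, with representative $\hat z_i$ and scale $\kappa_i$. Each finite endpoint of this cell was compared with some $\zeta_{k,i}$. By \eqref{eq:perturb}, the closure of the cell therefore contains a point $z_i$ with
\begin{align}
L_i|z_i-\zeta_{s,i}|\le\Delta,\qquad L_i|z_i-\zeta_{s+T,i}|\le2\Delta . \label{eq:near}
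\end{align}
The source adds $A^T(L_i\hat z_i)_{i\le m}$ to its estimate, and the new scales are
\[
L_G':=2^{(h_G+\delta)T}\tilde L_G,\qquad \tilde L_G:=\max\Big\{1,\ L_G\max_{i\in G}\kappa_i\Big\}.
\]

\noindent\textit{Step 3: Contraction over an epoch.} At the start $s$ of an epoch, let $E_{s,G}$ be the error in group $G$, and define
\[
M_{s,G}:=L_G^\eta+|E_{s,G}|^qL_G^{\eta-q},\qquad M_s:=\sum_GM_{s,G}.
\]
Note that $|E_s|^\eta\le cM_s$. The corrected error in group $G$ is $L_GA_G^T(\zeta_{s+T,i}-\hat z_i)_{i\in G}$. Using \eqref{eq:near}, $\tilde L_G\ge\max\{1,L_G\kappa_i\}$, Lemma~\ref{lem:quantiser}, and $L_G\ge1$, we obtain
\begin{align*}
2^{-\eta(h_G+\delta)T}M_{s+T,G}
&\le\tilde L_G^\eta+c\,\tilde L_G^{\eta-q}\sum_{i\in G}\big(L_G^q|z_i-\hat z_i|^q+\Delta^q\big)\\
&\le c(1+\Delta^q)+cL_G^\eta\sum_{i\in G}\big(\kappa_i^\eta+|z_i-\hat z_i|^q\kappa_i^{\eta-q}\big)\\
&\le c(1+\Delta^q)+cL_G^\eta\sum_{i\in G}2^{-\eta N_i}(1+|z_i|)^q\\
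&\le c(1+\Delta^q)+cM_{s,G}\sum_{i\in G}2^{-\eta N_i}.
\end{align*}
By the definitions of $\Delta$, $\bar h_i$, and $\sigma$, it follows that
\begin{align}
2^{\eta\delta T}M_{s+T}\le c_1M_s\sum_{i=1}^m2^{\eta(\bar h_iT-N_i)}+c_12^{\sigma T}(1+\bar W_s^q). \label{eq:contract}
\end{align}

\noindent\textit{Step 4: Bound at every time.} Let $v_k$ be the expectation of the variable that equals $M_k$ if an epoch starts at time $k$ and zero otherwise. Then $v_0<\infty$. For $k\ge1$, we decompose according to the start $s$ of the preceding epoch, and apply \eqref{eq:epoch} to \eqref{eq:contract} conditionally on $\xi$ and the past. This gives
\[
v_k\le\sum_{s<k}2^{-\eta\delta(k-s)}\big(c_1m\gamma\,v_s+c_\gamma'\big)
\]
for a finite constant $c_\gamma'$. Choose $\gamma$ so that $c_1m\gamma/(2^{\eta\delta}-1)\le1/2$. By induction, $\sup_kv_k<\infty$.

If $s\le k<s+T$, then $|E_k|\le c2^{(h_1+\delta)(k-s)}(|E_s|+\bar W_s)$. By \eqref{eq:epoch}, the conditional probability that $T>k-s$ is at most $c_\gamma2^{-\sigma(k-s)}$. Since $\sigma\ge\eta(h_1+\delta)+\eta\delta$,
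\[
\E|E_k|^\eta\le c\,c_\gamma\sum_{s\le k}2^{-\eta\delta(k-s)}\big(v_s+\E\bar W_s^\eta\big),
\]
which is bounded in $k$. The policy therefore stabilises the source.

\noindent\textit{Step 5: Packet systems.} Let $\lambda$ be the largest delivery probability of a mode. We have $\varepsilon\le1-\lambda$: this is trivial if $\lambda=0$, and otherwise two packets of the best mode are confused only when they are erased. If $\lambda=1$, then $\varepsilon=0$. If $\lambda<1$, take for $V$ in \eqref{eq:F} the law $P$ conditioned on the output $\varnothing$. This gives $\Psi(0,\eta)\le-\log(1-\lambda)$. Condition \eqref{eq:main} at $d=1$ then yields $\eta h_1<\eta C(\eta)\le-\log(1-\lambda)$. In both cases, $\varepsilon2^{\eta h_1}<1$, which completes Part~2.

\noindent\textit{Step 6: Control channel.} The assumption on $\varepsilon$ was used only in \eqref{eq:reliable}. If reliable bits are sent over the control channel, that bound holds with $c_0=2^{\sigma K_0}$, which proves sufficiency. For necessity, include the control bits among the observations of the source in Lemma~\ref{lem:converse}. They add at most $T/K_0+1$ to the right side of \eqref{eq:cut-c}. They leave \eqref{eq:cut-s} unchanged, as they are functions of the observations of the base station. The right side of \eqref{eq:budget} becomes $Tt\big(C(t)+1/K_0\big)+t$, and the rest of that proof applies.
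\end{IEEEproof}

The order of optimisation in \eqref{eq:C} has an operational meaning. The weights $\theta$ express how urgently sensed bits and delivered bits are needed, and the input distribution is chosen after the weights are known. If the yield is a constant of at least $\log|\mathcal X|$ bits, the minimum is attained at $\theta_s=0$, and $tC(t)$ is the ordinary Gallager function that appears in~\cite{sahai}. In general, the minimum can lie in the interior, so the two links cannot be checked separately.

We next determine what is lost when the mode ignores the sensed values. For a packet system, define
\begin{align}
\Psi_0(\theta):=\max_u\Big\{-\log\E\big[2^{-\theta_sR_k-\theta_cr_u\omega_k}\mid u\big]\Big\},\qquad
C_0(t):=\frac1t\ \min_{\theta\ge0:\ \theta_s+\theta_c=t}\Psi_0(\theta).
\end{align}

\begin{theorem}\label{thm:outcome}
In a packet system, a stabilising outcome-based policy exists if $\Lambda(d)<C_0(\eta/d)$ for all $d\in[1,m]$. None exists if $\Lambda(d)>C_0(\eta/d)$ for some $d\in[1,m]$.
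\end{theorem}

\begin{IEEEproof}
We modify one step in each direction of the preceding argument.

\noindent\textit{Step 1: Necessity.} Let $t=\eta/d$, and let $\theta$ attain $C_0(t)$. Define $\mathbb Q$ by multiplying the outcome law of each mode $u$ by $2^{-\theta_sR_k-\theta_cr_u\omega_k}$ and normalising. For an outcome-based policy, the sequence of modes $u_k$ and outcomes is independent of $\xi$ under $\mathbb Q$. Given this sequence, $Y^{T-1}$ is determined by $\sum_kr_{u_k}\omega_k$ delivered bits, and it is also determined by $\sum_kR_k$ sensed bits. Hence, $I_T$ is at most the $\mathbb Q$-expectation of each sum. In mode $u$, the relative entropy of the modified law plus the mean of $\theta_sR_k+\theta_cr_u\omega_k$ under it equals minus the logarithm of the normalising constant, which is at most $\Psi_0(\theta)$. Thus \eqref{eq:budget} holds with $C_0$ in place of $C$, and Steps~2 and~3 of Lemma~\ref{lem:converse} apply.

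\noindent\textit{Step 2: Sufficiency.} As $\Psi_0(0,\eta)\le-\log(1-\lambda)$, the hypothesis at $d=1$ again gives $\varepsilon2^{\eta h_1}\le(1-\lambda)2^{\eta h_1}<1$. We send reliable bits as two packets of the best mode, using $1-\lambda$ in place of $\varepsilon$. In Step~2 of Lemma~\ref{lem:delivery}, use the mode $u$ that attains $\Psi_0(\theta)$ throughout the frame, and send a word of $\tau r_u$ bits uncoded. The report gives $\tilde R$, and the residual is the concatenation of the lost packets. Then $\tilde N=r_u\sum_k\omega_k$, and the left side of \eqref{eq:frame} equals $2^{-\tau\Psi_0(\theta)}$. The remaining steps of that lemma and Steps~1--4 of Theorem~\ref{thm:main} apply with $\Psi_0$ and $C_0$. All lengths and deficits are now functions of the outcomes, so the policy is outcome-based.
\end{IEEEproof}

Finally, we specialise both theorems to the sense-or-communicate model.

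\begin{corollary}\label{cor:two}
In a two-mode system, let $g_e(v):=1-\lambda_e+\lambda_e2^{-vr_e}$ for $e\in\{s,c\}$. Then:
\begin{enumerate}
\item We have $2^{-\Psi(\theta)}=\min_{0\le p\le1}\Upsilon(p)$, where
\begin{align}
\Upsilon(p):=\Big((1-p)\,g_s(\theta_s)^{\frac1{1+\theta_c}}+p\,(1-\lambda_c)^{\frac1{1+\theta_c}}\Big)^{1+\theta_c}+\lambda_c2^{-\theta_cr_c}p^{1+\theta_c}. \label{eq:upsilon}
\end{align}
\item With $y:=\eta\Lambda(d)/d$, the inequality $\Lambda(d)<C_0(\eta/d)$ holds if and only if $2^{-y}>\max_e(1-\lambda_e)$ and
\begin{align}
\sum_{e\in\{s,c\}}\frac1{r_e}\log\frac{\lambda_e}{2^{-y}-1+\lambda_e}<\frac\eta d . \label{eq:additive}
\end{align}
\item For every $t>0$, we have $C(t)>C_0(t)$. Hence, a scalar source with $C_0(\eta)<h_1<C(\eta)$ can be stabilised, but not by any outcome-based policy.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By convexity and symmetry, the minimum in \eqref{eq:gallager} is attained by spreading some total probability $p$ uniformly over the packets. This gives Part~1.

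Next, $2^{-\Psi_0(\theta)}=\min\{g_s(\theta_s),g_c(\theta_c)\}$. Thus $tC_0(t)\le y$ if and only if $t$ can be split so that $g_e(\theta_e)\ge2^{-y}$ for both $e$. The largest permitted $\theta_e$ is the corresponding summand in \eqref{eq:additive} if $2^{-y}>1-\lambda_e$, and every $\theta_e$ is permitted otherwise. This gives Part~2.

Since $\Upsilon(0)=g_s(\theta_s)$ and $\Upsilon(1)=g_c(\theta_c)$, we have $\Psi\ge\Psi_0$. Each $g_e$ decreases strictly from $g_e(0)=1$. Therefore, $\Psi_0$ has a unique minimiser on the segment $\theta_s+\theta_c=t$, and at this point $\theta_c>0$ and $\Upsilon(0)=\Upsilon(1)$. As $\Upsilon$ is then strictly convex, $\Psi>\Psi_0$ there. Hence, $\Psi>tC_0(t)$ on the whole compact segment, which gives Part~3.
\end{IEEEproof}

\section{Numerical Analysis}\label{sec:numerical}
We evaluate the formulas for two-mode systems with $\eta=2$, $\lambda_s=\lambda_c=\lambda$, and $r_s=r_c=r$. Table~\ref{tab:limits} shows the critical value of $a^2$ for a scalar source $A=a$ with $r=1$. For outcome-based policies, it is $1/(1-\lambda/2)$. For unrestricted policies, it is obtained numerically from \eqref{eq:C} and \eqref{eq:upsilon}. The last column, $1/(1-3\lambda/4)$, results from retaining only the two endpoints in \eqref{eq:C}, that is, from checking each link separately. The true limit lies strictly between the other two values.

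\begin{table}[h]
\centering
\caption{Critical value of $a^2$ for mean-square stabilisation, rounded to two decimals.}
\label{tab:limits}
\begin{tabular}{cccc}
\toprule
$\lambda$ & Outcome-based policies & All policies & Separate link conditions\\
\midrule
0.50 & 1.33 & 1.47 & 1.60\\
0.75 & 1.60 & 1.95 & 2.29\\
1.00 & 2.00 & 3.16 & 4.00\\
\bottomrule
\end{tabular}
\end{table}

A second example shows that resolution cannot replace adaptation. Let $\lambda=1/2$, and let $A$ be $a$ times the $m\times m$ identity, with $a^2=8/5$. Each summand in \eqref{eq:additive} equals $2/r$, so an outcome-based policy stabilises the source whenever $r>2m$. In contrast, a predetermined mode sequence uses one of the two modes at most $T/2$ times in the first $T$ slots. With probability at least $2^{-T/2}$, all these attempts fail and the controls carry no information about $\xi$. Hence, $\E|Z_T|^2\ge c\,(a^2/\sqrt2)^T$ for some $c>0$, which diverges for every $r$.

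\section{Conclusions}\label{sec:conclusion}
We established a data-rate theorem for an ISAC loop in which the sensed state is the message. For packet systems with acknowledgements, a single-letter loop capacity determines moment stabilisability over all causal policies, apart from the case of equality. The same formula governs noisy downlinks with output feedback, given a sufficiently unambiguous pair of symbols or a control channel of vanishing rate. Without either, we proved only necessity. In every two-mode system, selecting modes from the AoI or any other function of the link outcomes strictly reduces the set of stabilisable sources. Open directions include the case of equality, echoes with undetected errors, downlinks without feedback, and several sources with distinct downlinks.

\end{document}
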